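# The Price of a Missing Feature: How Many Critiques Does Coactive Critiquing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coactive Critiquing acquires the features of a user's utility by asking her to explain some of her improvements. Since an explanation can supply a feature, one might expect $h$ missing features to cost about $h$ critiques. We show that, for a user who makes minimal improvements, the worst-case cost is $\Theta(hm)$, where $m$ is the total number of Boolean features. A selection rule based on the quantitative Helly theorem reaches the optimum with $6hm$ critiques and $O(m^2\log m)$ improvements. Conversely, every randomized learner needs $\Omega(hm)$ critiques unless it requests exponentially many improvements. This holds on a planar grid, even if each critique lists and ranks all of the user's reasons.

## Introduction

In Coactive Learning (Shivaswamy and Joachims 2015), a system proposes a configuration and the user replies with a better one. Coactive Critiquing (Teso, Dragone, and Passerini 2017) drops the assumption that the system knows every feature the user cares about. The system may ask *why* an improvement is better, and the answer becomes a new feature. Explanations take effort, so the main design problem is deciding when to request one.

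Teso et al. request one when the collected feedback cannot be explained by the current features. They test this rule on a simulated user who returns the *nearest* better configuration. Their regret bound does not count critiques. It is also uninformative when a minimal change recovers only a negligible fraction of the regret. This leaves a basic question open. With such a user, how many critiques must the best possible learner request before it finds her favorite configuration?

If $h$ features are missing, then $h$ well-placed critiques reveal everything. The difficulty is placing them. Inconsistent feedback shows that *some* improvement had an unknown reason, but not which one. A critique of any other improvement only repeats a known reason. One might hope to locate the right improvement through further improvement queries, which are cheaper.

We prove that this hope fails, and we determine the cost up to a constant factor. With $m$ Boolean features, $\Theta(hm)$ critiques are necessary and sufficient for every improvement budget between order $m^2\log m$ and $2^{cm}$, where $c>0$ is a constant. Throughout this range, extra improvements save at most a constant factor in critiques. A learner that starts with few features needs quadratically many critiques, and only an $O(1/m)$ fraction of them can name a new feature.

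After discussing related work, we present the learner and both bounds in the Method section. The Worst-Case Evaluation section describes the hard instances. Proofs are in the appendices.

## Related Work

The closest work is that of Teso, Dragone, and Passerini (2017), from which we take the protocol and the minimal-change user. They extend the regret bound of Shivaswamy and Joachims (2015) with an additive term for missing features, and study the number of critiques empirically. To our knowledge, the critique complexity for their user has not been studied.

Sharper regret bounds are now available in contextual recommendation and online inverse optimization (Gollapudi et al. 2021; Sakaue 2026a, 2026b). These assume that all features are given. Their guarantees against the optimum either require optimal replies or degrade with the replies' suboptimality. Cohen-Addad et al. (2025) find the exact optimum over $m$ known Boolean features with $\tilde O(m^2)$ pairwise comparisons. Our use of cutting planes and a determinant bound follows Maass and Turán (1994), who learn Boolean threshold functions from $O(m^2\log m)$ counterexamples. In our setting a cut may be false because a feature is missing, and checking it costs a critique.

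Features are also elicited in discriminative feature feedback (Dasgupta et al. 2018), where every mistake comes with an explanation, and in crowdsourced feature discovery (Zou, Chaudhuri, and Kalai 2015), where no utility is optimized. Meek, Simard, and Zhu (2016) study teachers who add a feature only when the data become inseparable. They show that inseparability has a witness of size linear in the dimension, an idea we use in Proposition 3. Their teacher knows the target and chooses the examples, and her total cost is linear. Our learner must find out for itself where to ask.

The lower bound borrows two classical devices. One is hiding the end of a long ascending path (Aldous 1983). The other is the triangular construction behind coin weighing and threshold gates with large weights (Lindström 1965; Håstad 1994).

## Method

Let $\mathcal X$ be a finite catalogue with features $\phi^*_1,\dots,\phi^*_m$ and utility
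$$u^*(x)=\sum_{i=1}^m w^*_i\phi^*_i(x).$$
The real weights $\boldsymbol w^*$ are unknown. Initially $h$ features are hidden, where $1\le h<m$. The learner knows $\mathcal X$, $m$, $h$ and the other features. We write $\boldsymbol\phi(x)\in\mathbb R^k$ for the features known at a given time, and $\circ$ for concatenation.

**Improvements and critiques.** In an *improvement query*, the learner proposes $x\in\mathcal X$. If $x$ is optimal, the user accepts it and the learner *succeeds*. Otherwise she returns some $\bar x$ with $u^*(\bar x)>u^*(x)$. The gain may be arbitrarily small.

Feature $i$ *supports* the pair $(x,\bar x)$ if its contribution $w_i^*(\phi^*_i(\bar x)-\phi^*_i(x))$ is positive. In a *critique query*, the learner selects a pair produced by an improvement query. The user names a supporting feature, choosing one that is still hidden if there is one. The learner can then evaluate that feature everywhere.

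Teso et al. always ask about the latest pair. For a user who answers repeated proposals identically, our learners can meet this restriction by proposing $x$ again, at the cost of one improvement per critique.

Each pair defines a cut
$$H(x,\bar x)=\{\boldsymbol w\in\mathbb R^k:\langle \boldsymbol w,\boldsymbol\phi(\bar x)-\boldsymbol\phi(x)\rangle>0\}.$$
For a set of pairs $\mathcal E$, let $H(\mathcal E)$ be the intersection of their cuts. A critique that names nothing new is still useful:

> (★) If no hidden feature supports $(x,\bar x)$, then the restriction of $\boldsymbol w^*$ to the known features lies in $H(x,\bar x)$.

Indeed, the total gain is positive and its hidden part is not.

**When to ask for critiques.** By (★), every critique either supplies a feature or confirms a cut. We therefore collect cuts without checking them, and ask only when a few of them would make substantial progress if confirmed. The following theorem, conjectured by Bárány, Katchalski, and Pach (1982), guarantees that such a small set eventually appears.

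**Theorem 1 (Naszódi 2016).** *There is a constant $C_0\ge1$ with the following property. If a finite family of convex sets in $\mathbb R^k$ has an intersection of finite volume $V>0$, then some subfamily of at most $2k$ sets has an intersection of volume at most $(C_0k)^{2k}V$.*

Algorithm 1 maintains a confirmed region $P$ and a tentative region $Q$.

> **Algorithm 1** (parameter $\gamma\in(0,1)$). Set $P\gets(-1,1)^k$. Repeat the following *phase* until a proposal is accepted.
>
> 1. Set $Q\gets P$ and $\mathcal D\gets\varnothing$.
> 2. Let $\boldsymbol w$ be the centroid of $Q$. Propose a maximizer $x$ of $\langle\boldsymbol w,\boldsymbol\phi(x)\rangle$ and receive $\bar x$.
> 3. Add $(x,\bar x)$ to $\mathcal D$ and set $Q\gets Q\cap H(x,\bar x)$.
> 4. Look for $\mathcal E\subseteq\mathcal D$ with $|\mathcal E|\le2k$ and $\operatorname{vol}(P\cap H(\mathcal E))\le\gamma\operatorname{vol}(P)$. If there is none, return to step 2.
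> 5. Request a critique for each pair in $\mathcal E$.
> 6. If no new feature was named, set $P\gets P\cap H(\mathcal E)$. Otherwise, for each new feature, append it to $\boldsymbol\phi$ and set $P\gets P\times(-1,1)$.

Confirmed cuts remain valid when a feature is added, so only the current phase is discarded.

**Theoretical analysis.** The upper bounds hold however the user chooses her improvements.

**Theorem 2.** *Suppose the features take values in $\{0,\dots,B\}$. With $\gamma=(2mB)^{-m^2/h}$, Algorithm 1 succeeds after at most $6hm$ critiques and $O(m^2\log(2mB))$ improvement queries.*

Real-valued features need no more critiques, if more improvements are allowed.

**Proposition 3.** *For arbitrary real features and $|\mathcal X|\ge2$, a deterministic learner succeeds after at most $hm$ critiques and $O(hm^2\log|\mathcal X|)$ improvement queries.*

Our main result is a matching lower bound. It holds for a specific user whose critiques are more informative than the upper bounds require:

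- She returns the better configuration nearest to $x$ in Euclidean distance, breaking ties by a fixed public order.
- She answers a critique query with *all* supporting features, known or hidden, ranked by contribution.

The first rule is the simulated user of Teso et al. without noise. Their ideal critique, the largest contributor, can be read off the ranked list. So can the largest hidden contributor.

**Theorem 4.** *For all $m\ge56$ and $3\le h<m$, there are a rectangular grid $\mathcal X\subset\mathbb Z^2$ and a distribution over utilities with $m$ Boolean features, $h$ of them hidden, such that the following holds. Against the user above, every randomized learner making at most $T$ improvement queries and $K$ critique queries succeeds with probability at most*
$$4T\,2^{-m/56}+C_1\frac{\min\{K,T\}}{hm},$$
*where $C_1$ is an absolute constant.*

Let $K^*(m,h,T)$ be the least critique budget with which some learner succeeds within $T$ improvement queries, with probability at least $1/2$, on every Boolean instance. Theorems 2 and 4 immediately give the following.

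**Corollary 5.** *There are constants $c,C>0$ such that, for all sufficiently large $m$ and all $3\le h<m$,*
$$c\,hm\le K^*(m,h,T)\le6hm\qquad\text{whenever}\quad Cm^2\log m\le T\le2^{cm}.$$

Some restriction on $T$ is needed at both ends. If $T$ is below a small multiple of $hm$, Theorem 4 shows that no number of critiques suffices. If $T\ge2^m$, no critiques are needed: the utility takes at most $2^m$ values, so the learner can keep proposing the user's latest improvement.

## Worst-Case Evaluation

The hard instances contain a sequence of closed tracks, along which the user advances one step at a time. Utility cannot rise all the way around a track, so it falls at one step, the *cliff*. There are exponentially many possible locations for the cliff.

A hidden feature marks the cliff, but it supports only one step of the track, the *seam*. At the seam it exactly offsets a loss in the other features, so the user's behavior there is unremarkable. The learner must search $\Omega(m)$ possible seams by critique, and repeat the search on each of $\Omega(h)$ tracks.

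All tracks must share $O(m)$ features. The next lemma lets each track use those features at its own scale.

**Lemma 6.** *Let $r\ge4$ be a power of $4$. There are vectors $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_r\in\mathbb R^{4r}$ and $\boldsymbol a_{j,i}\in\{0,1\}^{4r}$, for $1\le j\le r$ and $0\le i<r$, such that*
$$\langle\boldsymbol\lambda_j,\boldsymbol a_{j,i}\rangle=i,\qquad \langle\boldsymbol\lambda_n,\boldsymbol a_{j,i}\rangle=0\quad\text{for } n<j.$$

**The catalogue.** Fix such an $r$ and an integer $1\le d\le r$. Put $L=2^r$ and $\rho=rL/4$.

A *cell* is a square grid with $2\rho+3$ points per side. Its *ring* consists of the $rL$ points at $\ell_1$-distance $\rho$ from its center. Number them cyclically by *positions* $p=0,\dots,rL-1$. Position $p$ belongs to *segment* $i=\lfloor p/L\rfloor$.

The catalogue is a horizontal row of $(d+1)L$ cells, divided from left to right into $d+1$ *blocks* of $L$ cells. Points on no ring form the *ground*. Columns are numbered $0,\dots,W-1$, where
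$$W=(d+1)L(2\rho+3)\le2r^24^r\le2^{4r}.$$

**The secrets.** For $j=1,\dots,d$, draw $\sigma_j=(\ell_j,t_j,\pi_{j+1})$, with all entries independent and uniform:
$$\ell_j\in\{1,\dots,r-1\},\quad t_j\in\{(r-1)L+1,\dots,rL-1\},\quad \pi_{j+1}\in\{1,\dots,L\}.$$
Set $\pi_1=1$. The *live ring* $R_j$ is the ring in cell $\pi_j$ of block $j$. All other rings are *dead*. For $j\le d$, the seam of $R_j$ is the step from position $\ell_jL-1$ to $\ell_jL$. Its cliff is the step from $t_j-1$ to $t_j$.

**The utility.** Let $\varepsilon>0$ be sufficiently small in terms of $r$. Each feature in the table is zero outside its stated domain.

| Row | Domain | Features | Weights |
|---|---|---|---|
| 1 | ground | bit $n$ of the column number, $1\le 2^n<W$ | $-2^n/W$ |
| 2 | all rings | $1$ | $-2$ |
| 3 | all rings | bit $n$ of $p\bmod L$, $0\le n<r$ | $2^n\varepsilon^{d+1}$ |
| 4 | rings in blocks $1,\dots,d$ | the $4r$ coordinates of $\boldsymbol a_{j,i}$, where $j$ is the block | $\sum_{n=1}^d\varepsilon^n\boldsymbol\lambda_n$ |
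| 5 | all rings | $\mathbf 1[i\ge n]$, $1\le n<r$ | $n+\frac12-\sum_{j:\ell_j=n}r\varepsilon^j$ |
| 6 | all rings | a second copy of row 5 | $-(n+\frac12)$ |
| 7 | $R_j$, for each $j\le d+1$ | $g_j=1$ | $j+2$ |
| 8 | $R_j$, for each $j\le d$ | $f_j=\mathbf 1[p<\ell_jL\text{ or }p\ge t_j]$ | $-r\varepsilon^j$ |
| 9 | rings in blocks after $j$, for each $j\le d$ | $b_j=\mathbf 1[i\ge\ell_j]$ | $r\varepsilon^j$ |

Rows 3 and 4 make the rings ascend. Rows 5 and 6 together introduce a drop on entering each segment $\ell_j$. The feature $f_j$ postpones that drop to the cliff of $R_j$, while $b_j$ cancels it in later blocks.

Call the features in rows 1–6, together with $g_1$, *public*. As functions on $\mathcal X$, they do not depend on the secrets. There are at most
$$4r+1+r+4r+2(r-1)+1=11r$$
of them. The remaining $3d$ features, $f_j,b_j,g_{j+1}$ for $j\le d$, are hidden.

**Approximate solutions.** The proof bounds the probability of proposing any point of $R_{d+1}$. It is unchanged if the weight of $g_{d+1}$ is replaced by a larger integer. Theorem 4 therefore also applies to the weaker goal of proposing a configuration whose regret is at most half the range of the utility.

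## Conclusion

With minimal improvements, each missing feature costs $\Theta(m)$ critiques in the worst case. Algorithm 1 attains this bound. When a constant fraction of the features is hidden, its number of improvement queries is also optimal up to a factor $O(\log m)$, and we leave that factor open.

These results concern noiseless users and count interactions rather than computation. The hard instances use exponentially large catalogues and finely separated weights. Both are necessary for the quadratic bound. A small catalogue can be searched exhaustively, and for Boolean features with integer weights bounded by $U$, Appendix A shows that $O(m\log(2mU))$ queries suffice. Extending the analysis to noisy improvements is a natural next step.

## Appendix A: Proof of Theorem 2

Rescale $\boldsymbol w^*$ so that $\|\boldsymbol w^*\|_\infty<1$. By (★), its restriction to the known features always lies in $P$. Let $v(P)=2^{-k}\operatorname{vol}(P)$. Initially $v(P)=1$, and adding a feature leaves $v(P)$ unchanged.

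(i) *The confirmed region cannot be too small.* We have
$$P=\{\boldsymbol w\in(-1,1)^k:A\boldsymbol w>0\},$$
where $A$ is an integer matrix with entries of absolute value at most $B$. Older rows are padded with zeros. If $A$ has no rows, then $v(P)=1$.

Otherwise, since $P$ is nonempty, so is the polyhedron $\{A\boldsymbol z\ge\boldsymbol1\}$. A minimal face of it is an affine space $\{A'\boldsymbol z=\boldsymbol1\}$, where $A'$ consists of $s\le k$ independent rows of $A$. Choose a point $\boldsymbol z$ of this face supported on $s$ independent columns. Cramer's rule gives $\|\boldsymbol z\|_\infty\le Z:=(kB)^k$.

Every $\boldsymbol w$ with $\|\boldsymbol w-\boldsymbol z\|_\infty<1/(kB)$ satisfies $A\boldsymbol w>0$ and $\|\boldsymbol w\|_\infty<2Z$. Scaling this cube by $1/(2Z)$ places it inside $P$. Hence
$$v(P)\ge(2ZkB)^{-k}\ge(2mB)^{-2m^2}.\tag{1}$$

(ii) *There are few phases.* A completed phase either acquires a feature or multiplies $v(P)$ by at most $\gamma$. There are at most $h$ phases of the first kind. By (1) and the choice of $\gamma$, there are at most $2h$ of the second. Each uses at most $2m$ critiques, and the final, uncompleted phase uses none. The total is at most $6hm$.

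(iii) *Each phase is short.* The choice of $x$ in step 2 gives $\langle\boldsymbol w,\boldsymbol\phi(\bar x)-\boldsymbol\phi(x)\rangle\le0$. Thus the centroid of $Q$ lies outside $H(x,\bar x)$. A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum 1960). After $n$ improvements in a phase, therefore,
$$\operatorname{vol}(Q)\le(1-1/e)^n\operatorname{vol}(P)\le e^{-n/3}\operatorname{vol}(P).$$
This also holds if $\boldsymbol\phi(\bar x)=\boldsymbol\phi(x)$, since the cut is then empty.

Consider the family consisting of $P$ and the cuts from $\mathcal D$. Its intersection is the open set $Q$. If $Q$ is empty, Helly's theorem gives at most $k+1\le2k$ members with empty intersection, so step 4 finds a set $\mathcal E$. Otherwise $Q$ has positive volume, and Theorem 1 gives $\mathcal E\subseteq\mathcal D$ with $|\mathcal E|\le2k$ and
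$$\operatorname{vol}(P\cap H(\mathcal E))\le(C_0m)^{2m}e^{-n/3}\operatorname{vol}(P).$$
A phase therefore contains at most
$$\left\lceil6m\ln(C_0m)+\frac{3m^2}{h}\ln(2mB)\right\rceil$$
improvement queries. Multiplying by $3h+1$ and using $h\le m$ proves the theorem. ∎

If the original weights are integers bounded by $U\ge1$, their restriction to the known features can serve as $\boldsymbol z$ in (i). This gives $v(P)\ge(2UmB)^{-m}$. With $\gamma=1-1/e$, every phase has a single improvement query, so at most $h+3m\ln(2UmB)+1$ queries of each kind suffice.

## Appendix B: Proof of Proposition 3

Let $N=|\mathcal X|$. The learner again works in phases. At the start of a phase, consider the $n=\binom N2$ linear forms $\boldsymbol w\mapsto\langle\boldsymbol w,\boldsymbol\phi(x)-\boldsymbol\phi(y)\rangle$ on $\mathbb R^k$. By the standard count of faces in a hyperplane arrangement, they realize at most
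$$\sum_{i\le k}2^i\binom ni\le(2n+1)^k\le N^{2k}$$
sign patterns. Let $G$ contain one weight vector for each pattern.

By the centerpoint theorem (Rado 1946), there is a point $\boldsymbol w$ such that every closed halfspace containing it contains at least $|G|/(k+1)$ points of $G$. Propose a maximizer $x$ of $\langle\boldsymbol w,\boldsymbol\phi(x)\rangle$, replace $G$ by $G\cap H(x,\bar x)$, and repeat. Since $\boldsymbol w\notin H(x,\bar x)$, each reply removes at least a $1/(k+1)$ fraction of $G$. Within $O(m^2\log N)$ queries, either a proposal is accepted or $G$ is empty.

Membership in a cut depends only on the sign pattern. Thus, if $G$ is empty, the cuts of this phase have empty intersection. By Helly's theorem, at most $k+1$ of them already do. Request critiques for those pairs. By (★), at least one names a new feature. In particular, $k+1\le m$. There are at most $h$ such phases, followed by one in which the learner succeeds. ∎

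## Appendix C: Proofs of Lemma 6 and Theorem 4

(i) *Proof of Lemma 6.* Write $r=q^2$ with $q=2^s$, and let $\Omega=\{-1,1\}^{2s+1}$, so that $|\Omega|=2r$. Exactly $r$ subsets of the $2s+1$ coordinates have size at least $s+1$. List them as $S_1,\dots,S_r$ in order of nonincreasing size. Then $S_n\not\subseteq S_j$ for $n<j$.

At least $q$ sign patterns on $S_j$ have product $+1$. For each $0\le t<q$, choose $t$ of them. Let $\boldsymbol y_{j,t}\in\{0,1\}^\Omega$ indicate the points whose restriction to $S_j$ is a chosen pattern. Define $\boldsymbol\mu_n\in\mathbb R^\Omega$ by
$$\boldsymbol\mu_n(z)=2^{|S_n|-2s-1}\prod_{l\in S_n}z_l.$$
Each pattern on $S_j$ has $2^{2s+1-|S_j|}$ extensions, so $\langle\boldsymbol\mu_j,\boldsymbol y_{j,t}\rangle=t$. For $n<j$, flipping a coordinate in $S_n\setminus S_j$ preserves $\boldsymbol y_{j,t}$ and negates $\boldsymbol\mu_n$, so their inner product is zero. The lemma follows by taking
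$$\boldsymbol a_{j,i}=\boldsymbol y_{j,\,i\bmod q}\circ\boldsymbol y_{j,\lfloor i/q\rfloor},\qquad\boldsymbol\lambda_n=\boldsymbol\mu_n\circ(q\boldsymbol\mu_n).$$

(ii) *The order of the configurations.* There are finitely many values of the secrets, so one sufficiently small $\varepsilon$ makes all the following statements hold for each of them.

Ground utility lies in $(-1,0]$ and strictly decreases with the column number. Utility is within $1/4$ of $-2$ on dead rings, and within $1/4$ of $j$ on $R_j$. In particular, every optimum lies on $R_{d+1}$.

For $j\le d$, the table and Lemma 6 give the utility at position $p$ of $R_j$ as
$$j+\varepsilon^j\bigl(i-r\mathbf1[i\ge\ell_j]-rf_j\bigr)+\varepsilon^{d+1}(p\bmod L)+e_j(i).$$
Here $e_j(i)=O(\varepsilon^{j+1})$ is constant on each segment, with an implied constant depending only on $r$. The expression multiplying $\varepsilon^j$ equals $i-r$ for $p<t_j$, and $-r-1$ for $p\ge t_j$.

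Consider a step from $p$ to $p+1$ modulo $rL$, other than the cliff. Within a segment, it gains exactly $\varepsilon^{d+1}$. Between segments, including the step from $rL-1$ to $0$, it gains $\varepsilon^j+O(\varepsilon^{j+1})>0$. Utility on $R_j$ thus increases strictly in the order
$$t_j,\ t_j+1,\ \dots,\ rL-1,\ 0,\ \dots,\ t_j-1.\tag{2}$$

(iii) *What improvements reveal.* Divide the interaction into stages $j=1,\dots,d$. Stage $j$ ends when the learner requests a critique of the seam pair of $R_j$. We then give it $\sigma_j$ for free. During stage $j$, it therefore knows $\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$, and hence $R_1,\dots,R_j$.

Call a proposal in stage $j$ *lucky* if it lies in the cell of some $R_n$ with $n>j$, or at position $t_j-1$ or $t_j$ of $R_j$. An optimal proposal is lucky.

We claim that the reply to any other proposal $x$ is determined by $x$ and $\sigma_{<j}$, and lies on the ground or on $R_1\cup\dots\cup R_j$. We use three geometric facts about a ring point. Its four unit neighbors are ground points. Its only ring neighbors within distance $\sqrt2$ are its predecessor and successor. It is at distance at least $2$ from every other cell.

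- **$x$ is on a dead ring.** All four unit neighbors are better, and the public order selects one.
- **$x$ is on the ground, outside column $0$.** Two vertically adjacent points cannot both be on rings, so the previous column contains a ground point within distance $\sqrt2$. The reply is therefore within that distance. It depends only on $x$ and on whether the ring in its cell is live. This is known for blocks up to $j$. In later blocks the ring is dead, because $x$ is not lucky.
- **$x$ is in column $0$.** The better points are exactly those on live rings. Later live rings are translates of $R_1$ to the right, so the reply is a nearest point of $R_1$.
- **$x\in R_n$ with $n<j$.** The better points of $R_n$ are determined by (2). All points on later live rings are also better, and the nearest of those lie on $R_{n+1}$, again by translation. No other point is better. Both rings and $t_n$ are known.
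- **$x\in R_j$.** By (2), its successor is better and its predecessor is worse. The ground is also worse, so the reply is the successor.

(iv) *What critiques reveal.* Suppose no proposal so far was lucky, and consider a critique of $(x,\bar x)$ in stage $j$.

For $n\ge j$, the features $g_{n+1}$ and $b_n$ have positive weights and vanish at $\bar x$, by (iii). They do not support the pair. The feature $f_n$ has negative weight, so it supports the pair only if $f_n(x)=1$ and $f_n(\bar x)=0$. For $n\ge j$, this forces $n=j$ and $x\in R_j$. Then $\bar x$ is the successor of $x$, and the pair must be the seam.

Every other feature is public or determined by $\sigma_{<j}$. It remains to check that the signs and the ranking reveal nothing. Since the features are Boolean, a supporting feature contributes the absolute value of its weight. Only the weights in row 5 depend on the secrets, and the $n$th of these lies in $(n+\frac14,n+\frac12]$. Every absolute weight outside rows 5 and 6 is an integer or is less than $1$. The two copies of $\mathbf1[i\ge n]$ have opposite signs and never support the same pair. The signs and the ranking, including ties, are therefore independent of the secrets.

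Thus a critique of any pair other than the seam is determined by the pair and $\sigma_{<j}$. A critique of the seam is determined by $\sigma_1,\dots,\sigma_j$.

(v) *The success probability.* By averaging over its random choices, we may assume that the learner is deterministic. We may also assume that it respects its budgets on every transcript. Repeating a critique is useless, so it requests at most $K'=\min\{K,T\}$ of them.

Define an auxiliary interaction with the same stages. In stage $j$, answer every proposal by the rules in (iii), treating all rings in later blocks as dead and always returning the successor on $R_j$. Answer critiques other than the seam as in (iv), omitting $f_n,b_n,g_{n+1}$ for $n\ge j$. At the seam, also include $f_j$ and reveal $\sigma_j$. Stop when stage $d$ ends.

The real and auxiliary interactions agree until the first lucky proposal or the end of stage $d$. Real success therefore implies that one of these two events occurs in the auxiliary interaction.

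Conditional on the auxiliary transcript during stage $j$, the variables $t_j,\pi_{j+1},\dots,\pi_{d+1}$ remain uniform. A proposal on $R_j$ is lucky with probability at most $2/(L-1)$. A proposal in a later block is lucky with probability $1/L$, and no other proposal can be lucky. The probability of any lucky proposal is therefore at most $2T/(L-1)$.

At the start of stage $j$, the variable $\ell_j$ is uniform on $r-1$ values. Each critique tests at most one value, and the answers do not otherwise depend on $\ell_j$ until a test succeeds. Stage $j$ is thus completed with at most $y$ critiques with probability at most $y/(r-1)$.

Call a stage *short* if it is completed with at most $2K'/d$ critiques. The expected number of short stages is at most $2K'/(r-1)$. If all $d$ stages are completed, at least $d/2$ are short. Markov's inequality now gives
$$\Pr[\text{success}]\le\frac{2T}{L-1}+\frac{4K'}{d(r-1)}.\tag{3}$$

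(vi) *Parameters.* Let $r$ be the largest power of $4$ with $14r\le m$, and set $d=\min\{r,\lfloor h/3\rfloor\}$. Then
$$r\ge4,\qquad r>m/56,\qquad r-1\ge m/75,\qquad d\ge h/56.$$
The construction uses at most $11r+3d\le m$ features. Pad it to $m$ with identically zero features. Declare hidden the $3d\le h$ non-public features and any fixed $h-3d$ others. The learner's initial information is then independent of the secrets. Since $2/(L-1)\le4\cdot2^{-m/56}$, inequality (3) proves Theorem 4 with $C_1=4\cdot56\cdot75$. ∎

## References

Aldous, D. 1983. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability* 11.

Bárány, I.; Katchalski, M.; and Pach, J. 1982. Quantitative Helly-type theorems. *Proceedings of the AMS* 86.

Cohen-Addad, V.; d'Orsi, T.; Gupta, A.; Guruganesh, G.; Lee, E.; Paes Leme, R.; Panigrahi, D.; Pittu, M. R.; Schneider, J.; and Woodruff, D. P. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

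Dasgupta, S.; Dey, A.; Roberts, N.; and Sabato, S. 2018. Learning from discriminative feature feedback. In *NeurIPS*.

Gollapudi, S.; Guruganesh, G.; Kollias, K.; Manurangsi, P.; Paes Leme, R.; and Schneider, J. 2021. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10.

Håstad, J. 1994. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics* 7.

Lindström, B. 1965. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin* 8.

Maass, W., and Turán, G. 1994. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press.

Meek, C.; Simard, P.; and Zhu, X. 2016. Analysis of a design pattern for teaching with features and labels. arXiv:1611.05950.

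Naszódi, M. 2016. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete & Computational Geometry* 55. arXiv:1503.07491.

Rado, R. 1946. A theorem on general measure. *Journal of the London Mathematical Society* 21.

Sakaue, S. 2026a. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

Sakaue, S. 2026b. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

Shivaswamy, P., and Joachims, T. 2015. Coactive learning. *Journal of Artificial Intelligence Research* 53.

Teso, S.; Dragone, P.; and Passerini, A. 2017. Coactive critiquing: Elicitation of preferences and features. In *AAAI*. arXiv:1612.01941.

Zou, J. Y.; Chaudhuri, K.; and Kalai, A. T. 2015. Crowdsourcing feature discovery via adaptively chosen comparisons. In *HCOMP*.
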